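\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Note on the Power of Approximation Mechanisms\\ in Undominated Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what a finite deterministic mechanism with limited communication can guarantee when bidders are only assumed to avoid dominated strategies. This notion turns out to be separated by unbounded factors both from algorithms and from truthful mechanisms.

First, we give a two-bidder setting with floating-point values that has an FPTAS, but where any bounded ratio in undominated strategies requires exponential communication. With values of constant size, we give two-bidder combinatorial auctions where an algorithm obtains a ratio of $1+\epsilon$, but individually rational mechanisms without subsidies need exponential communication to obtain $2-\epsilon$.

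Second, for integer values written in binary, we give a deterministic PTAS in undominated strategies for multi-unit auctions with arbitrary monotone valuations. We also obtain a ratio of $4+\epsilon$ for Dobzinski's extended multi-unit auctions with black-box reports, where efficient deterministic truthful mechanisms have no bounded ratio.
\end{abstract}

\section{Introduction}

A central goal of algorithmic mechanism design is to find out how much welfare efficient algorithms must give up because of incentives. Lavi, Mu'alem, and Nisan \cite{LMN} found a setting with an FPTAS in which efficient deterministic truthful mechanisms lose a factor of $2$. Dobzinski \cite{D09} showed that the loss can be unbounded. Communication separations for combinatorial auctions came later \cite{AKSW,DRV,RTWZ}.

All of these results assume that each valuation comes with a single best way to play. A designer can ask for less. Babaioff, Lavi, and Pavlov \cite{BLP} proposed that the mechanism should only guarantee high welfare whenever no bidder plays a dominated strategy. This still needs no prior and no equilibrium reasoning. However, the taxation principle and the characterizations by affine maximizers no longer apply. Is the unbounded loss of \cite{D09} caused by incentives, or only by insisting on truthfulness? We show that each of the two can cause an unbounded loss by itself. Throughout, mechanisms are deterministic and have finite strategy sets.

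We begin with impossibilities. There is a setting with two bidders and $m$ alternatives in which an algorithm obtains a ratio of $1+\epsilon$ with $O(\log m\cdot\log\frac2\epsilon)$ bits, while a ratio of even $2^m$ in undominated strategies requires $\Omega(m)$ bits (Theorem~\ref{thm-unbounded}). Nothing is assumed about payments. The values here are powers of two, given by exponents of $O(\log m)$ bits, and the proof needs this wide range. Our second impossibility uses only values of constant size, but assumes individual rationality and no subsidies. For every $\epsilon$ it gives a class of two-bidder combinatorial auctions in which a ratio of $1+\epsilon$ is easy for algorithms, while $2-\epsilon$ in undominated strategies requires exponential communication (Theorem~\ref{thm-two}). A second-price auction for the grand bundle obtains $2$. Both settings are constructed for the proofs. We know of no earlier communication separation between welfare algorithms and mechanisms in undominated strategies.

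We then turn to standard settings with integer values. For multi-unit auctions, the best ratio known for efficient deterministic truthful mechanisms is $2$ \cite{DN}, and the truthful approximation schemes are randomized \cite{DD,V}. We give a deterministic sealed-bid auction in which \emph{every} profile of undominated bids is a $(1+\epsilon)$-approximation (Theorem~\ref{thm-mu}). Its communication is fully polynomial. Its running time is polynomial if either $\epsilon$ or the number of bidders is fixed. In the setting of \cite{D09} we obtain a ratio of $4+\epsilon$, and an FPTAS if one bidder is monotone (Theorem~\ref{thm-ext}). To compare on the same finite domain, we prove that the impossibility of \cite{D09} holds already for values of $O(\log m)$ bits and one monotone bidder (Theorem~\ref{thm-truthful}).

Cai, Thomas, and Weinberg \cite{CTW} separated the notion of \cite{BLP} from truthfulness computationally. Their mechanism has dominant strategies that are hard to compute, so it does not give a communication separation. Our mechanisms borrow an idea from the second-chance mechanisms of Nisan and Ronen \cite{NR}: under VCG payments, bidders want to suggest good allocations. If suggestions could be added without limit, a bidder could always append the right one to his strategy. In a finite mechanism (see Jackson \cite{J} for why such a restriction matters) the suggestions compete for room, and this is the main difficulty. Favoring round quantities comes from \cite{DD,V}, and using all value scales at once from \cite{BKV}. Chains of strategies, each dominating the previous one, were used by Yamashita \cite{Y} in a non-computational context.

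\vspace{0.1in}\noindent\textbf{The Settings}: in a \emph{multi-unit auction}, at most $m$ identical items are divided among $n\ge2$ bidders. Each valuation $v_i$ is non-decreasing on $\{0,\dots,m\}$, with $v_i(0)=0$. In an \emph{extended multi-unit auction} \cite{D09} there are two bidders and all items must be allocated. The valuations are \emph{almost monotone}: $v_i(0)=0$, and $v_i$ is non-decreasing once a single private point $k_i>0$ is deleted. In both settings the values are integers in $[0,2^B)$, and polynomial means polynomial in $n$, $\log m$ and $B$. The settings of the two impossibilities are defined in Section~\ref{sec-alg}. The objective is always the welfare, its optimal value is $\OPT$, and $0<\epsilon\le1$.

\section{Preliminaries: Undominated Strategies and Communication}

A \emph{mechanism} gives each bidder a finite set of strategies. It maps a profile $s$ to an outcome $g(s)$ and payments $p_i(s)$. The profit of bidder $i$ is $v_i(g(s))-p_i(s)$. A strategy $s_i'$ is \emph{as good as} $s_i$ for $v_i$ if its profit is at least that of $s_i$ against all strategies of the others. It \emph{dominates} $s_i$ if, in addition, its profit is sometimes larger.

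\begin{definition}
A mechanism has ratio $\alpha$ in undominated strategies if, for all valuations, every profile of undominated strategies has welfare at least $\OPT/\alpha$.
\end{definition}

Our mechanisms satisfy this definition. Our impossibilities rule out even the following weaker one, which is the notion of \cite{BLP} with ties allowed and with no computational requirements.

\begin{definition}
A mechanism weakly implements ratio $\alpha$ if there are sets of strategies $D_i(v_i)$ with two properties. For every strategy of bidder $i$, some member of $D_i(v_i)$ is as good as it for $v_i$. Every profile in $\prod_iD_i(v_i)$ has welfare at least $\OPT/\alpha$.
\end{definition}

By finiteness, the sets of undominated strategies have the first property. So do the sets $\{v_i\}$ in a truthful mechanism. We call the mechanism \emph{normalized} if payments are non-negative and strategies in $D_i(v_i)$ never have negative profit.

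The \emph{communication} of a mechanism is the worst-case number of bits that a deterministic protocol needs to announce $g(s)$ when bidder $i$ holds $s_i$. This covers multi-round mechanisms, where $s_i$ is a plan of action. In Section~\ref{sec-ext} a strategy includes a black box for a reported valuation. As usual for truthful mechanisms, the box is fixed before the mechanism queries it.

We use two known results. The first is the disjointness bound \cite{KS,R}: two players holding $X,Y\subseteq[M]$ need $\Omega(M)$ bits to distinguish $|X\cap Y|=0$ from $|X\cap Y|=1$, even with public coins and error $1/3$.

The second is due to Dobzinski and Nisan \cite[Section 3.1]{DN}. For every $t\ge2$ there is a range $\mathcal R_t$ of multi-unit allocations that includes all allocations with at most two winners. For all monotone valuations, its best allocation has welfare at least $(1-\frac1{t+1})\OPT$. For fixed $t$, that allocation can be found in polynomial time if the valuations are explicitly given step functions. (If $n\le t$, take all allocations.)

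\section{The Power of Undominated Strategies vs.\ Algorithms}\label{sec-alg}

Both proofs change the valuation of one bidder many times, and each time replace her strategy with one that is as good. The new strategy must preserve the profit that the old one would now make, against every opponent. After many changes, it preserves so much that running the mechanism solves disjointness. We call the bidders Alice and Bob.

\subsection{An Unbounded Gap}

One of $m$ alternatives is to be chosen. Every value is $0$ or $2^e$, where $0\le e\le(m+2)(2m+1)$ is an integer, and is represented by its exponent. Alice's nonzero values are all distinct. Bob's nonzero values are all equal.

This setting has an FPTAS. Alice reports her $\lceil\log_2\frac2\epsilon\rceil$ best alternatives and their values. Bob then maximizes the welfare, treating her other values as zero. Each ignored value is at most $\frac\epsilon2\OPT$.

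Fix a mechanism that weakly implements a ratio $\alpha\le2^m$. Put
$$R=2^{m+2},\qquad t_i=R^{2i-1},\qquad H=R^{2m+1}.$$
For $A\subseteq[m]$, let $v_A$ give value $Rt_j$ to each $j\in A$. For $i\in A$, let $v_{A,i}$ give value $t_i$ to $i$ and value $Rt_j$ to each $j\in A$ with $j<i$. All other values are zero. When both bidders play from their sets $D$, the approximation ratio implies:
\begin{itemize}
\item[(A)] If Alice has $v_{A,i}$ and Bob's values are at most $1$, the outcome is $i$. Indeed, any other outcome has welfare at most $2t_i/R$.
\item[(B)] If Alice has $v_{A,i}$ or $v_A$, and Bob has $H\one_T$ with $T\neq\emptyset$, the outcome is in $T$. Indeed, any other outcome has welfare at most $H/R$.
\end{itemize}
In case (B) Alice is negligible, so the ratio alone does not force the mechanism to respect her preferences. The first lemma shows that Bob's incentives do.

\begin{lemma}\label{lem-bob}
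For every nonempty $T$ there is $r_T\in D_2(H\one_T)$ such that $g(s,r_T)=i$ whenever $i\in A\cap T$ and $s\in D_1(v_{A,i})$.
\end{lemma}

\begin{proof}
For $i\in T$ let $\Sigma_i=\bigcup_{A\ni i}D_1(v_{A,i})$, and for $i\notin T$ let $\Sigma_i=\emptyset$. By (A) these sets are disjoint. Let $\Sigma$ be their union, and give its members weights $\mu(s)$ that are distinct powers of two. For a strategy $r$ of Bob, define
$$x_j(r)=\mu\{s\in\Sigma: g(s,r)=j\},\qquad \pi(r)=\sum_{s\in\Sigma}\mu(s)p_2(s,r).$$
For every valuation $w$, the set $D_2(w)$ contains a strategy $r(w)$ that maximizes $\sum_jw(j)x_j(r)-\pi(r)$ over all strategies: take any maximizer and replace it with a member of $D_2(w)$ that is as good. In particular, $r(0)$ minimizes $\pi$. Call this minimum $\pi^*$. By (A), if $w$ is $0$ or $\one_{\{j\}}$ then $x_i(r(w))=\mu(\Sigma_i)$ for all $i$.

Let $r_T=r(H\one_T)$. Against $\Sigma$, the strategy $r(0)$ always obtains an outcome in $T$, and it has the least weighted payment. Hence $\pi(r_T)=\pi^*$. Comparing $r_T$ with $r(\one_{\{j\}})$ for the valuation $\one_{\{j\}}$ gives
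$$x_j(r_T)-\pi^*\le\mu(\Sigma_j)-\pi(r(\one_{\{j\}}))\le\mu(\Sigma_j)-\pi^*.$$
Both $x_j(r_T)$ and $\mu(\Sigma_j)$ sum over $j$ to $\mu(\Sigma)$, so they are equal for every $j$. Different subsets of $\Sigma$ have different weights. Thus $\{s\in\Sigma:g(s,r_T)=j\}=\Sigma_j$.
\end{proof}

\begin{lemma}\label{lem-alice}
For every $A$ there is a strategy $s_A$ such that $g(s_A,r_T)=i$ whenever $A\cap T=\{i\}$.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the family of sets $T$ that meet $A$ in exactly one element, and call that element $i(T)$. Let $s_0$ be a strategy of Alice that minimizes
$$\Phi(s)=\sum_{T\in\mathcal T}p_1(s,r_T)/t_{i(T)}.$$
Go through the valuations $v_{A,j}$ in increasing order of $j\in A$, and finish with $v_A$. Starting from $s_0$, at each valuation $v$ replace the current strategy with a member of $D_1(v)$ that is as good for $v$. Let $s_A$ be the last strategy.

Fix $T\in\mathcal T$, let $i=i(T)$ and $p_0=p_1(s_0,r_T)$, and follow these strategies against $r_T$. By (B), every strategy after $s_0$ obtains an outcome in $T$. Before step $i$, Alice has value zero for all of $T$, so her payment cannot increase. At step $i$ the outcome is $i$ by Lemma~\ref{lem-bob}, and her payment increases by at most $t_i$.

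All later valuations agree on $T$: they give $Rt_i$ to $i$ and zero to the rest. Measured by these values, her profit at step $i$ is at least $Rt_i-t_i-p_0$, and it never decreases afterwards. Therefore
$$\frac{p_1(s_A,r_T)-p_0}{t_i}\le\begin{cases}1&\text{if }g(s_A,r_T)=i,\\1-R&\text{otherwise.}\end{cases}$$
If the second case occurred for some $T$, we would have $\Phi(s_A)-\Phi(s_0)\le2^m-R<0$. This contradicts the choice of $s_0$.
\end{proof}

Players holding sets $A$ and $T\ne\emptyset$ with $|A\cap T|\le1$ can now compute $g(s_A,r_T)$, and check with two more bits whether it lies in both sets. The disjointness bound gives:

\begin{theorem}\label{thm-unbounded}
In the two-bidder floating-point setting above, an algorithm obtains ratio $1+\epsilon$ with $O(\log m\cdot\log\frac2\epsilon)$ bits. Every finite deterministic mechanism that has ratio at most $2^m$ in undominated strategies, or only weakly implements such a ratio, has communication $\Omega(m)$.
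\end{theorem}

\subsection{Auctions with Small Values}

Now let there be $m$ different items, and fix an integer $d\ge2$. Let $N=\lfloor\frac13\binom m{\lfloor m/2\rfloor}\rfloor$. Fix distinct bundles $S_{q,y}$ of size $\lfloor m/2\rfloor$, for $q\in[N]$ and $y\in[3]$. We refer to $q$ as a \emph{row}. Each valuation lists some bundles with values. The value of a set is the largest value of a listed bundle inside it, or zero if there is none.
\begin{itemize}
\item Alice has $t\in[N]$ and $r_1,\dots,r_{t-1}\in[3]$. She lists the three bundles $S_{t,y}$ with value $d$, and the bundles $S_{q,r_q}$ for $q<t$ with value $d+1$.
\item Bob has $h\in[3]^N$. He lists the complement of each $S_{q,h_q}$ with value $d$.
\end{itemize}
Both bidders get positive value only if Alice gets some $S_{q,h_q}$, Bob gets the rest, and one of two things holds. Either $q=t$, and we call the allocation \emph{plain}, or $q<t$ and $r_q=h_q$, and we call it a \emph{match}. The plain allocation has welfare $2d$, a match has $2d+1$, and any other allocation has at most $d+1$. An algorithm finds the plain allocation with $O(m)$ bits, and so has ratio $1+\frac1{2d}$.

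Fix a normalized mechanism that weakly implements a ratio below $\frac{2d}{d+1}$, with communication at most $c$, a positive integer. On strategies from the sets $D$, its allocation is plain or a match. For each $h$, fix a strategy in Bob's set. For $r\in[3]^N$, choose strategies $s_1(r),\dots,s_N(r)$ in turn, so that $s_t(r)$ is in the set of Alice's valuation $(t,r_1,\dots,r_{t-1})$, and for $t>1$ is as good as $s_{t-1}(r)$ for that valuation. We make the choices so that $s_t(r)$ depends only on $r_1,\dots,r_{t-1}$.

For a pair $(r,h)$, \emph{time} $t$ refers to the run of $s_t(r)$ against Bob's strategy. Let $u_t$ be Alice's profit at time $t$. Then:
\begin{itemize}
\item[(i)] $u_t\ge0$, and $u_t\le d$ if the allocation at time $t$ is plain.
\item[(ii)] If the allocation at time $t$ is a match, then $u_{t+1}\ge u_t$.
\item[(iii)] If it is plain and $r_t=h_t$, then $u_{t+1}\ge u_t+1$.
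\end{itemize}
Property (i) is normalization. For the others, evaluate $s_t(r)$ by the next valuation. The value of Alice's bundle is unchanged in (ii) and grows by one in (iii).

We arrange the rows in nested intervals. A block of level $0$ is a single row. A block of level $j+1$ consists of $M_j$ consecutive blocks of level $j$, followed by one extra row. Writing $n_j$ for the size of a block of level $j$, we take
$$n_0=1,\qquad M_j=Cc(d+1)n_j^{d+1},\qquad n_{j+1}=M_jn_j+1,$$
where the integer $C$ is a large absolute constant. Suppose that $n_{d+1}\le N$, and fix a block of level $d+1$. Choose a uniformly random block $B_0$ of level $0$ inside it. Let $B_0\subset B_1\subset\dots\subset B_{d+1}$ be the blocks containing it, and let $\tau_j$ be the last row of $B_j$.

Independently, choose $(r,h)$ uniformly subject to $r_q\ne h_q$ for all $q$. For a set $I$ of rows, let $r^I$ agree with $h$ on $I$ and with $r$ elsewhere. Let $E_j$ be the event that for some $I\subseteq B_j$ of size $j+1$, the allocation of $(r^I,h)$ at time $\tau_{j+1}$ is a match.

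\begin{lemma}
At least one of $E_0,\dots,E_d$ always occurs.
\end{lemma}

\begin{proof}
Suppose none does. We construct $t_0<\dots<t_{d+1}$ with $t_j\in B_j$ and the following property. With $I_j=\{t_0,\dots,t_j\}$ and $I_{-1}=\emptyset$, the pair $(r^{I_{j-1}},h)$ has a plain allocation and profit at least $j$ at time $t_j$. For $j=d+1$ this contradicts (i).

Let $t_0$ be the row of $B_0$. It has the property because $(r,h)$ has no matches. Given $t_j$ with $j\le d$, consider $(r^{I_j},h)$. Changing coordinate $t_j$ does not affect time $t_j$, so (iii) gives $u_{t_j+1}\ge j+1$. Since $E_j$ fails, the allocation at time $\tau_{j+1}>t_j$ is plain. Let $t_{j+1}$ be the first time after $t_j$ with a plain allocation. It lies in $B_{j+1}$, and by (ii) its profit is at least $j+1$.
\end{proof}

\begin{lemma}
$\Pr[E_j]<\frac1{d+1}$ for every $j\le d$.
\end{lemma}

\begin{proof}
Suppose not. There are at most $n_j^{d+1}$ choices for the positions of $I$ within $B_j$. So there is one pattern $J$ of positions for which a match is returned with probability at least $p=1/((d+1)n_j^{d+1})$. By averaging we may also fix $B_{j+1}$, leaving $B_j$ uniform among its $M_j$ sub-blocks.

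We solve disjointness for $X,Y\subseteq[M_j]$. The players publicly choose a random bijection from $[M_j]$ to the sub-blocks. Alice marks the copy of $J$ in each sub-block of $X$, and Bob does the same for $Y$. For each row $q$ they publicly choose an independent random ordering $(y_1,y_2,y_3)$ of $[3]$. Alice uses the symbol $y_1$ if she marked $q$, and $y_2$ otherwise. Bob uses $y_1$ if he marked $q$, and $y_3$ otherwise. They run the mechanism at time $\tau_{j+1}$.

A row marked by both players gets a uniform equal pair. Every other row gets a uniform unequal pair. Hence disjoint sets never produce a match. If $|X\cap Y|=1$, the input is distributed as $(r^I,h)$, where $I$ is the copy of $J$ in a uniform sub-block, so a match is returned with probability at least $p$. Repeating $2/p$ times gives error below $1/3$ with $2c/p=2M_j/C$ bits. For large $C$ this contradicts the disjointness bound.
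\end{proof}

The two lemmas contradict each other, so $N<n_{d+1}$. Since $n_{j+1}\le2Cc(d+1)n_j^{d+2}$, we obtain
$$N<\big(2Cc(d+1)\big)^{(d+2)^{d+1}}.$$
Taking $d=\lceil2/\epsilon\rceil$ proves:

\begin{theorem}\label{thm-two}
For every fixed $\epsilon$ there is a class of two-bidder combinatorial auctions on $m$ items, with monotone valuations and integer values of size $O(1/\epsilon)$, in which an algorithm obtains ratio $1+\epsilon$ with $O(m)$ bits, but every normalized deterministic mechanism that weakly implements ratio $2-\epsilon$ has communication $2^{\Omega(m)}$.
\end{theorem}

\section{The Power of Undominated Strategies vs.\ Truthfulness}

The mechanisms of this section are analyzed in the same way. From a valuation and any strategy $s$ we construct an \emph{improvement} $s'$ that is as good as $s$. If $s$ is undominated, then $s$ and $s'$ must have the same profit against all opponents, and we derive the welfare guarantee from this equality. Improving twice changes nothing further, so the guarantee also covers bidders who simply play an improvement. A bidder can compute one in polynomial time, given value queries to $v_i$ and, in the extended setting, the point $k_i$.

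\subsection{Multi-Unit Auctions}

Suppose we ran VCG on bids for a limited number of quantities. A bidder could then spend all his bids on a narrow range of quantities where he expects the competition to be. We prevent this with small fees. Each bidder gets one list for each value scale. He may use most lists as he likes, but in the list of his own scale only a few quantities are worth their fees, and they all fit.

Let $L=\lceil\log_2(m+1)\rceil$, $t=\lceil4/\epsilon\rceil$, $\eta=1/(3nLt)$ and $K=4L/\eta$. A \emph{bid} consists of lists $j=0,\dots,B-1$, each with at most $K$ \emph{offers}. An offer $(x,\beta)$ has a quantity $1\le x\le m$ and an amount $\beta\in[0,2^{B+1}]$ that is a multiple of $\eta$. Its \emph{fee} in list $j$ is
$$\varphi_j(x)=\eta2^j\cdot(\text{the number of ones in the binary expansion of }x).$$
Every bid also has the null offer $(0,0)$, with no fee. The \emph{active} offer at capacity $y$ is the offer of largest amount among those with $x\le y$. Ties go to the smaller $x$, and then to the smaller $j$. Its amount is denoted $b(y)$.

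The mechanism chooses capacities $(y_1,\dots,y_n)\in\mathcal R_t$ that maximize $\sum_ib_i(y_i)$. Bidder $i$ receives the quantity of his active offer at $y_i$. He pays the fee of that offer plus the VCG price
$$\max_{z\in\mathcal R_t}\sum_{l\ne i}b_l(z_l)-\sum_{l\ne i}b_l(y_l).$$

We state the first lemma for almost monotone valuations, for later use.

\begin{lemma}\label{lem-improve}
Let $v$ be almost monotone with maximum $\sigma$, and let $s$ be a bid. There is a bid $s'$, with amount function $b'$, such that:
\begin{enumerate}
\item Every offer of $s'$ has amount equal to its value minus its fee.
\item $b'(x)\ge v(x)-\varphi_j(x)$ whenever $s$ has an offer for $x$ in list $j$.
\item $b'(y)\ge v(y)-\eta L\sigma$ for all $y$.
\end{enumerate}
In the mechanism, $s'$ is as good as $s$ and never has negative profit.
\end{lemma}

\begin{proof}
If $\sigma=0$, take empty lists. Otherwise let $j^*=\lfloor\log_2\sigma\rfloor$ and $\lambda=\eta2^{j^*}$. For $x\ge1$, let $x^-$ be $x$ with its lowest nonzero bit removed. Call $x$ \emph{critical} if $v(x)-v(x^-)>\lambda$.

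For a fixed position of the lowest nonzero bit, the intervals $(x^-,x]$ are disjoint. The positive increments of $v$ sum to at most $2\sigma$, because $v$ has at most one decreasing step. So each of the $L$ positions has at most $2\sigma/\lambda\le4/\eta$ critical quantities, and there are at most $K$ in total.

Replace the quantities in list $j^*$ with the critical ones. Then, in all lists, set each amount to value minus fee, and delete offers whose amount is negative. This gives Property 1, and Property 2 for $j\ne j^*$. If $x$ is not critical, passing from $x$ to $x^-$ does not decrease $v-\varphi_{j^*}$. Repeating this leads to a critical quantity or to $0$. Hence $b'(x)\ge v(x)-\varphi_{j^*}(x)$ for \emph{every} $x$, which gives the rest of Property 2, and Property 3.

Fix the other bids, and let $h$ be the first term of the VCG price. By Property 2, if $s$ leads to capacities $y$, its profit is at most $b'(y_i)+\sum_{l\ne i}b_l(y_l)-h$. By Property 1, the profit of $s'$ is the maximum of this expression over $\mathcal R_t$. That maximum is non-negative.
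\end{proof}

To compute $s'$, make $v$ monotone by setting $v(k)$ to $v(k-1)$, and extend it by a constant beyond $m$. Descend through the dyadic intervals on which it grows by more than $\lambda$. There are at most $2/\eta$ of each length. The at most $L+1$ quantities with $x=k$ or $x^-=k$ are checked directly.

\begin{lemma}\label{lem-close}
Let $s$ be undominated for $v$, and let $(x,\beta)$ be its active offer at capacity $y$. Then
$$v(y)-\eta L\sigma-\eta\le\beta\le v(x)+\eta.$$
\end{lemma}

\begin{proof}
The case $y=0$ is trivial, so let $y\ge1$. Let $p\in(0,2^B]$ be a multiple of $\eta$. Suppose one opponent offers $2^B$ for $m-y$ items and $2^B+p$ for $m$ items, and the others offer nothing. (If $y=m$, he only offers $p$ for $m$ items.) Our bidder's VCG price is $0$ at capacity $0$, is $p$ at capacities $1,\dots,y$, and is $2^B+p$ at larger capacities.

The bid $s$ has the same profit as $s'$, which is non-negative, so it does not get a capacity above $y$. Thus it wins the offer $(x,\beta)$ if $\beta>p$, and wins nothing if $\beta<p$. If $\beta>v(x)+\eta$, then $p=v(x)+\eta$ gives $s$ a negative profit. If $\beta<b'(y)-\eta$, then $p=\beta+\eta$ gives $s$ zero profit and $s'$ a positive profit. Both are impossible, and Property 3 completes the proof.
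\end{proof}

Consider a profile of undominated bids. Let $x_i$ be the quantities allocated, and let $(o_1,\dots,o_n)$ be an optimal allocation. We may assume $\OPT\ge1$. No single value exceeds $\OPT$, so Lemma~\ref{lem-close} gives
$$\sum_iv_i(x_i)\ge\sum_ib_i(y_i)-n\eta\ge\Big(1-\frac1{t+1}\Big)\sum_ib_i(o_i)-n\eta\ge\Big(1-\frac1{t+1}-3nL\eta\Big)\OPT.$$
This is at least $(1-\frac\epsilon2)\OPT\ge\OPT/(1+\epsilon)$. For fixed $n$, we can use the range of all allocations and enumerate the at most $(BK+1)^n$ combinations of offers.

\begin{theorem}\label{thm-mu}
Multi-unit auctions with $B$-bit integer values have a finite, deterministic, normalized sealed-bid mechanism with ratio $1+\epsilon$ in undominated strategies. Every bid has length $\mathrm{poly}(n,\log m,B,\frac1\epsilon)$. The running time is $\mathrm{poly}(n,\log m,B)$ for fixed $\epsilon$, and $\mathrm{poly}(\log m,B,\frac1\epsilon)$ for fixed $n$.
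\end{theorem}

\subsection{Extended Multi-Unit Auctions}\label{sec-ext}

\noindent\textbf{One monotone bidder.} Suppose that bidder 2 is monotone. Bidder 1 submits a bid as above. Bidder 2 reports a monotone black box $w$ whose values are multiples of $\eta$ in $[0,2^{B+1}]$. The mechanism selects the offer $(x,\beta)$ that maximizes $\beta+w(m-x)$, with the same tie-breaking as before, and allocates $(x,m-x)$. Bidder 1 pays the fee plus $w(m)-w(m-x)$. Bidder 2 pays $b(m)-\beta$.

Since $w$ is monotone, the selected offer is active at capacity $x$, and its score is $\max_y(b(y)+w(m-y))$. So the proofs of Lemmas~\ref{lem-improve} and~\ref{lem-close} apply to bidder 1, with $w$ in place of the opponent's amount function. For bidder 2, the truth is as good as any report. Hence any undominated report leads to an offer that maximizes $\beta+v_2(m-x)$. If $(o,m-o)$ is optimal and $\OPT\ge1$, the welfare is at least
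$$b(o)+v_2(m-o)-\eta\ge(1-3L\eta)\OPT\ge\OPT/(1+\epsilon).$$

\vspace{0.1in}\noindent\textbf{The general case.} Now a quantity may be attractive because of the \emph{opponent's} exceptional point, so fees alone no longer make room in a list. We correct this by shifting the VCG prices.

Identify an outcome with the quantity $a$ of bidder 1, and view both valuations as functions of $a$. Call the outcomes $0,1,m-1,m$ \emph{free}, and let $\bar v$ be the maximum of $v$ over them. If $v$ is almost monotone, at most one outcome has value above $\bar v$. We call that outcome the \emph{spike} of $v$.

Let $\delta=\epsilon/2$. Let $\mathcal F$ consist of $0$ and the numbers $\lfloor(1+\delta)^j\rfloor\le2^{B+1}$, for $j\ge0$. For every integer $z\in[0,2^B)$ there is $f\in\mathcal F$ with $z\le f\le(1+\delta)z$.

Bidder $i$ reports an almost monotone black box $b_i$ whose values are multiples of $\frac12$ in $[0,2^{B+1}]$. In addition, for each fee $f\in\mathcal F$ he may \emph{name} one outcome. Let $F_i(a)=0$ if $a$ is free. Otherwise let $F_i(a)$ be the least fee at which he named $a$, or $\infty$ if he did not. Put $F=\min(F_1,F_2)$, and call $a$ a \emph{candidate} if $F(a)<\infty$. The mechanism selects the candidate with the highest score $b_1(a)+b_2(a)-F(a)$, with ties going to the smallest $a$.

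We define the payment of bidder 1; that of bidder 2 is symmetric. Let
$$h_0=\max_a\big(b_2(a)-F_2(a)\big),\qquad P_0(a)=h_0-b_2(a)+F_2(a)\in[0,\infty].$$
These are the VCG prices he would face if he named nothing. For the outcome $a$ he pays
$$P(a)=h-b_2(a)+F(a),$$
where $h\ge h_0$ is the least number such that
\begin{equation}\label{eq-floor}
P(a)\ge\min\big(F_1(a),P_0(a)\big)\qquad\text{for every candidate }a.
\end{equation}
The prices are non-negative and do not depend on $b_1$. The mechanism queries the black boxes only at candidates, so it runs in time $\mathrm{poly}(\log m,B,\frac1\epsilon)$.

For a valuation $v$, let $f_v$ be the least fee that is at least $\bar v$, and let $u(v)=\max(\bar v,\max v-f_v)$. Then $u(v)$ is an integer, and $\max v\le u(v)+f_v\le(2+\delta)u(v)$.

\begin{lemma}\label{lem-name}
For every $v$ and every strategy $s$ of bidder 1, there is a strategy $s'$ that is as good as $s$. Against every opponent its profit is at least $\max(0,u(v)-h)$, where $h$ is computed for $s$ and that opponent.
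\end{lemma}

\begin{proof}
We make three changes to $s$, none of which depends on the opponent. To analyze them, fix the opponent. At $h=h_0$, condition \eqref{eq-floor} holds at $a$ if $F(a)=F_2(a)$ or if $b_2(a)\le h_0$. Since $h_0\ge\bar b_2$, it can fail only at the spike $k$ of $b_2$. Therefore $h$ depends on the names of bidder 1 only through $F_1(k)$. Moreover, if $h>h_0$, then he named $k$ and \eqref{eq-floor} is tight at $k$.

First, report $b_1=v$. The mechanism now maximizes $v(a)-P(a)$ over the candidates, so the profit does not decrease.

Second, delete every name whose fee is at least its value. Each $F_1(a)$ is unchanged or becomes $\infty$, so $h$ is unchanged or drops to $h_0$. The new profit is non-negative. Indeed, if now $h=h_0$, an outcome attaining $h_0$ has price zero, and otherwise $P(k)\le F_1(k)<v(k)$.

To see that the deletion does no harm, let $a$ be the outcome before it. If $F(a)$ is unchanged, the price of $a$ has not increased. Otherwise, before the deletion we had $F(a)=F_1(a)\ge v(a)$. If we also had $P(a)\ge F_1(a)$, the old profit was at most zero. If not, then $b_2(a)>h$, so $a=k$, and \eqref{eq-floor} shows that the old price was at least $P_0(k)$. After the deletion, $k$ is available at exactly $P_0(k)$.

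Third, if $v$ has a spike $a^*$ with $v(a^*)-f_v>\bar v$, name $a^*$ at fee $f_v$. There is room for it: a surviving name at this fee has value above $f_v\ge\bar v$, so it can only be $a^*$. There are two cases.

If the third change does not increase $h$, no price increases. Some candidate has $v(a)-F(a)\ge u(v)$, so the profit is at least $u(v)-h$, also for the original $h$.

If it increases $h$, then $a^*=k$, and its new price is $\min(F_1(k),P_0(k))\le f_v$. By \eqref{eq-floor}, this is at most the previous price of $k$, if it had one. The new profit is at least $v(a^*)-f_v=u(v)$, whereas every other outcome gave at most $\bar v$. Again the profit does not decrease, and the bound follows because $h\ge0$.
\end{proof}

\begin{lemma}\label{lem-over}
Let bidder 1 play a strategy that is undominated for $v$. If the outcome against some opponent is $a$, then $b_1(a)\le v(a)+\frac12$.
\end{lemma}

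\begin{proof}
By Lemma~\ref{lem-name}, the strategy never has negative profit. Let $p=v(a)+\frac12$ and suppose that $b_1(a)>p$. Then $a\ne0$.

If $a\ne m$, consider an opponent who names $a$ at fee $0$, and reports $2^B$ for $a$, $2^B+p$ for outcome $0$, and zero elsewhere. Then $h=2^B+p$. Outcome $0$ is not selected, because $a$ has a higher score. Outcome $a$ costs $p$, and all other candidates except $0$ cost more than $2^B$. The profit is negative, a contradiction.

If $a=m$, consider an opponent who names nothing, and reports $p$ for outcome $0$ and zero elsewhere. The score of $m$ is still $b_1(m)$, the score of $0$ is $p<b_1(m)$, and no other score has increased. So $m$ is still selected. It costs $p$, which is again a contradiction.
\end{proof}

Let $a$ be the outcome of an undominated profile. The profit of bidder 1 is $v_1(a)+b_2(a)-F(a)-h$, and by Lemma~\ref{lem-name} it is at least $u(v_1)-h$. Applying Lemma~\ref{lem-over} to bidder 2 gives $v_1(a)+v_2(a)\ge u(v_1)-\frac12$. By integrality the welfare is at least $u(v_1)$, and by symmetry it is at least $u(v_2)$. Since $\OPT\le(2+\delta)(u(v_1)+u(v_2))$, we have:

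\begin{theorem}\label{thm-ext}
Extended multi-unit auctions with $B$-bit integer values and black-box reports have a finite, deterministic, normalized mechanism with ratio $4+\epsilon$ in undominated strategies. If bidder 2 is known to be monotone, there is one with ratio $1+\epsilon$. Both run in time $\mathrm{poly}(\log m,B,\frac1\epsilon)$.
\end{theorem}

\subsection{Truthful Mechanisms on the Same Domain}

The impossibility of \cite{D09} relies on a characterization for real valuations, which does not apply to our finite domain. We show directly that the prices are close to weighted VCG prices.

Let bidder 2 be monotone, and write $w(x)=v_2(m-x)$. Thus $w$ is non-increasing and $w(m)=0$. Fix a truthful mechanism with ratio $\alpha$, a positive integer. Put
$$\Gamma=100\alpha^2,\quad W=\Gamma m+1,\quad S=\alpha W+2,\quad\Lambda=10\alpha^3W^2,\quad Z=S+\Lambda+W+3,$$
and $C=3(\alpha Z+1)$. We consider only $w$ with $w(0)\le Z$ and $w(1)\le W$. All values used below are $O(\alpha^8m^2)$, and we assume that they are less than $2^B$.

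By truthfulness, bidder 1 gets a most profitable outcome under prices $P_w(x)$ that depend only on $w$. He can obtain any $x\ge1$ by reporting $\alpha w(0)+1$ for $x$ and zero elsewhere. Hence
\begin{equation}\label{eq-range}
P_w(x)-P_w(y)\le\alpha w(0)+1\qquad\text{for $x\ge1$ and every obtainable $y$.}
\end{equation}
Call $w$ \emph{heavy} if $w(0)>\alpha W$. Against a heavy $w$, a valuation $d\one_{\{x\}}$ must get outcome $0$ or $x$. Taking $d=0$ shows that $0$ is obtainable and is a cheapest outcome. Define $Q_w(x)=P_w(m)-P_w(x)$, and for heavy $w$ define $\Theta_w(x)=P_w(x)-P_w(0)\ge0$.

\begin{lemma}\label{lem-mon}
Let $x\ge1$. If $w(x)<w'(x)$, then $Q_w(x)\le Q_{w'}(x)+1$. If $w$ and $w'$ are heavy and $w(0)-w(x)<w'(0)-w'(x)$, then $\Theta_w(x)\le\Theta_{w'}(x)+1$.
\end{lemma}

\begin{proof}
Suppose a valuation of bidder 1 gets $a$ against $w$ and $a'$ against $w'$. Adding the two incentive constraints of bidder 2 gives $w(a)-w(a')\ge w'(a)-w'(a')$.

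If the first claim fails, pick an integer $d$ with $Q_{w'}(x)<d<Q_w(x)$. Let bidder 1 have value $C$ for $x$, value $C+d$ for $m$, and zero elsewhere. By \eqref{eq-range} this is a legal valuation, and it gets $x$ against $w$ and $m$ against $w'$. So $w(x)\ge w'(x)$, a contradiction.

If the second claim fails, pick an integer $d$ with $\Theta_{w'}(x)<d<\Theta_w(x)$. Then $d\one_{\{x\}}$ gets $0$ against $w$ and $x$ against $w'$, which is again a contradiction.
\end{proof}

\begin{lemma}\label{lem-linear}
There is $\rho\in[\frac1{2\alpha},2\alpha]$ such that $|Q_w(x)-\rho w(x)|\le19\alpha$ whenever $x\ge1$ and $7\le w(x)<W$.
\end{lemma}

\begin{proof}
Fix such $w$ and $x$, and write $t=w(x)$ and $Q=Q_w(x)$. Let $[s,u]$ be the valuation that is $s$ at $0$, is $u$ on $1,\dots,x$, and is zero afterwards. For $s>\alpha W$ let $\Psi(s)=\Theta_{[s,0]}(m)$. This function depends on neither $w$ nor $x$.

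We have $\Psi(s)\le\alpha s+1$ by \eqref{eq-range}. Also $\Psi(s)\ge s/\alpha-1$, since $d\one_{\{m\}}$ gets outcome $0$ when $d<s/\alpha$. Hence $\rho=(\Psi(S+\Lambda)-\Psi(S))/\Lambda$ lies in $[\frac1{2\alpha},2\alpha]$. By Lemma~\ref{lem-mon}, $\Psi(s)\le\Psi(s')+1$ for $s\le s'$. By the same lemma and \eqref{eq-range},
$$Q_{[s,0]}(x)\le Q_{[1,1]}(x)+1\le\alpha+2,\qquad Q_{[s,1]}(x)\ge Q_{[0,0]}(x)-1\ge-2.$$
For heavy valuations, $Q(x)=\Theta(m)-\Theta(x)$. Applying Lemma~\ref{lem-mon} repeatedly gives
\begin{align*}
Q&\le\Theta_{[s,t+1]}(m)-\Theta_{[s,t+1]}(x)+1\le\Psi(s+1)-\Theta_{[s-t-2,0]}(x)+3\\
&\le\Psi(s+1)-\Psi(s-t-2)+\alpha+5,\\
Q&\ge\Theta_{[s,t-1]}(m)-\Theta_{[s,t-1]}(x)-1\ge\Psi(s-1)-\Theta_{[s-t+3,1]}(x)-3\\
&\ge\Psi(s-1)-\Psi(s-t+4)-6.
\end{align*}
For an integer $z\in[S,S+\Lambda]$, take $s=z+t+2$ in the first chain and $s=z+t-4$ in the second. All valuations in the chains are then heavy and within our bounds. We get
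$$\Psi(z+t-5)-\Psi(z)-6\le Q\le\Psi(z+t+3)-\Psi(z)+\alpha+5.$$

Sum the right inequality over $\ell=\lfloor\Lambda/(t+3)\rfloor$ consecutive steps, starting from $z=S$. This gives $\ell(Q-\alpha-5)\le\rho\Lambda+1$. Since $\ell\ge\Lambda/(t+4)$, we get $Q\le\rho(t+4)+\alpha+6$.

Similarly, summing the left inequality over $\ell=\lceil\Lambda/(t-5)\rceil\le\Lambda/(t-6)$ steps gives $\ell(Q+6)\ge\rho\Lambda-1$. So $Q\ge\rho(t-6)-7$. The lemma follows from $\rho\le2\alpha$.
\end{proof}

We finish with instances in the style of Nisan and Segal \cite{NS}. For $X,Y\subseteq\{1,\dots,m-1\}$, let $v(0)=0$ and
$$v(x)=C+\big\lfloor\rho\Gamma(x+\one_X(x))\big\rfloor\ \text{ for }x\ge1,\qquad w(x)=\Gamma\big(m-x+\one_Y(x)\big).$$
Both bidders are monotone. By \eqref{eq-range} the outcome is not $0$, so it maximizes $v(x)+Q_w(x)$ over $x\ge1$. By Lemma~\ref{lem-linear}, and since $Q_w(m)=0$, this quantity is within $20\alpha$ of
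$$C+\rho\Gamma\big(m+\one_X(x)+\one_Y(x)\big).$$
As $\rho\Gamma\ge50\alpha$, the outcome lies in $X\cap Y$ whenever that set is nonempty. The disjointness bound gives:

\begin{theorem}\label{thm-truthful}
There is an absolute constant $c_0$ such that, if $2^B\ge c_0\alpha^8m^2$, every deterministic truthful mechanism with ratio $\alpha$ for extended multi-unit auctions has communication $\Omega(m)$. This holds even if bidder 2 is known to be monotone.
\end{theorem}

Thus, with $B=10\log_2m+O(1)$ and one monotone bidder, the same domain has a deterministic FPTAS in undominated strategies, while efficient deterministic truthful mechanisms cannot obtain even a ratio of $m$.

We leave two questions open. Does the unbounded gap of Theorem~\ref{thm-unbounded} also occur with integer values of $\mathrm{polylog}(m)$ bits? Can the running time in Theorem~\ref{thm-mu} be made polynomial in $n$ and $\frac1\epsilon$ together?

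\begin{thebibliography}{99}

\bibitem{AKSW} S. Assadi, H. Khandeparkar, R. R. Saxena, and S. M. Weinberg. Separating the communication complexity of truthful and non-truthful combinatorial auctions. In \emph{STOC}, 2020.

\bibitem{BLP} M. Babaioff, R. Lavi, and E. Pavlov. Single-value combinatorial auctions and algorithmic implementation in undominated strategies. \emph{Journal of the ACM}, 56(1), 2009.

\bibitem{BKV} P. Briest, P. Krysta, and B. V\"ocking. Approximation techniques for utilitarian mechanism design. In \emph{STOC}, 2005.

\bibitem{CTW} L. Cai, C. Thomas, and S. M. Weinberg. Implementation in advised strategies: welfare guarantees from posted-price mechanisms when demand queries are NP-hard. In \emph{ITCS}, 2020.

\bibitem{D09} S. Dobzinski. A note on the power of truthful approximation mechanisms. arXiv:0907.5219, 2009.

\bibitem{DD} S. Dobzinski and S. Dughmi. On the power of randomization in algorithmic mechanism design. In \emph{FOCS}, 2009.

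\bibitem{DN} S. Dobzinski and N. Nisan. Mechanisms for multi-unit auctions. \emph{Journal of Artificial Intelligence Research}, 37, 2010.

\bibitem{DRV} S. Dobzinski, S. Ron, and J. Vondr\'ak. On the hardness of dominant strategy mechanism design. In \emph{STOC}, 2022.

\bibitem{J} M. O. Jackson. Implementation in undominated strategies: a look at bounded mechanisms. \emph{Review of Economic Studies}, 59(4), 1992.

\bibitem{KS} B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. \emph{SIAM Journal on Discrete Mathematics}, 5(4), 1992.

\bibitem{LMN} R. Lavi, A. Mu'alem, and N. Nisan. Towards a characterization of truthful combinatorial auctions. In \emph{FOCS}, 2003.

\bibitem{NR} N. Nisan and A. Ronen. Computationally feasible VCG mechanisms. \emph{Journal of Artificial Intelligence Research}, 29, 2007.

\bibitem{NS} N. Nisan and I. Segal. The communication requirements of efficient allocations and supporting prices. \emph{Journal of Economic Theory}, 129(1), 2006.

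\bibitem{R} A. A. Razborov. On the distributional complexity of disjointness. \emph{Theoretical Computer Science}, 106(2), 1992.

\bibitem{RTWZ} S. Ron, C. Thomas, S. M. Weinberg, and Q. Zhang. Communication separations for truthful auctions: breaking the two-player barrier. In \emph{FOCS}, 2024.

\bibitem{V} B. V\"ocking. A universally-truthful approximation scheme for multi-unit auctions. In \emph{SODA}, 2012.

\bibitem{Y} T. Yamashita. Implementation in weakly undominated strategies: optimality of second-price auction and posted-price mechanism. \emph{Review of Economic Studies}, 82(3), 2015.

\end{thebibliography}

\end{document}
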